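\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\w{\boldsymbol{w}}
\def\r{\boldsymbol{r}}
\def\v{\boldsymbol{v}}
\def\u{\boldsymbol{u}}
\def\p{\boldsymbol{p}}
\def\q{\boldsymbol{q}}
\def\g{\boldsymbol{g}}
\def\h{\boldsymbol{h}}
\def\va{\boldsymbol{a}}
\def\vb{\boldsymbol{b}}
\def\vxi{\boldsymbol{\xi}}
\def\vchi{\boldsymbol{\chi}}
\def\vA{\boldsymbol{A}}
\def\vG{\boldsymbol{G}}
\def\vL{\boldsymbol{L}}
\def\vP{\boldsymbol{P}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large Low thrust approaches the impulsive cost in bounded Hill regions of circular restricted three-body problems}
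\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the global minimum of the $L^1$-minimization (fuel-optimal) problem is studied for long transfers in the planar or spatial circular restricted three-body problem (CRTBP). The mass ratio is arbitrary and the primaries are point masses. All transfers are confined to a component of a sublevel set of the Jacobi energy whose Hill region is bounded. For endpoints in a compact set and a thrust acceleration bounded by $\tau\le1$, it is proved that the minimum fuel at final time $t_f$ exceeds the optimal impulsive cost by at most $\eta$ as soon as $\tau t_f\ge c(\eta)$, where $c(\eta)$ does not depend on $\tau$. The proof rests on the conservation of phase volume and needs no integrability. As consequences, the minimum time between states of different energies has the exact order $1/\tau$, and the minimum fuel of the open-time problem is the same for all engines. This open-time value is never attained by a bang-bang extremal with regular switchings and a nonconjugate final time. If the endpoints may be missed by $O((\tau t_f)^{-1/n})$, with $n$ the dimension of the state, any given impulsive transfer is matched up to a fuel loss of the same order. Finally, the transfers with exact endpoints can be kept at a distance of order $t_f^{-2}$ from both primaries.
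\end{abstract}

\section{Introduction}

An electric engine delivers a small acceleration, so that a transfer which a chemical engine performs with a few impulses has to be spread over many burns. In the circular restricted three-body problem (CRTBP), the fuel-optimal way of doing so solves an $L^1$-minimization problem, whose extremals have been computed by continuation in Ref.~\cite{CDG}. Second-order sufficient conditions for bang-bang extremals are established by Chen, Caillau, and Chitour in Ref.~\cite{CCC}, and by Chen in Ref.~\cite{Chen} for the CRTBP with a target submanifold. The latter paper ends by raising the open-time problem, for which local conditions are given in Ref.~\cite{ChenFree}. These conditions compare a trajectory with its neighbors. They do not tell how long a transfer with a weak engine has to last, nor how much fuel is lost by giving up impulses.

For two bodies, numerical experiments have long suggested simple answers. If $\tau$ is the bound on the thrust, the product of $\tau$ and the minimum time $t_m$ is nearly constant~\cite{CN}. The fuel depends on $\tau$ and on the final time $t_f$ mainly through the ratio $t_f/t_m$, and it approaches the impulsive cost as this ratio grows~\cite{HMG,GH}. Such laws come from the periodicity of Keplerian motion: an impulse can be divided among successive revolutions, and the system can be averaged, see Refs.~\cite{BC,BP}.

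Neither device is available in the CRTBP, where regular and chaotic motions coexist. Caillau and Daoud show in Ref.~\cite{CD} that the system is controllable in the bounded region around the two primaries. Their argument, like the general results on recurrent drifts (see Ref.~\cite{KS} and the references therein), waits for the free motion to return. The weaker the engine, the more accurate the return has to be, and no bound of order $1/\tau$ follows. To our knowledge, neither the order of the minimum time nor the low-thrust limit of the fuel has been established for the CRTBP.

The present paper settles both questions in that region, for point primaries and every mass ratio. Let $V_\tau$ and $V_\infty$ be the infima of the fuel over low-thrust and over impulsive transfers which stay in the region and have the same endpoints and duration. The main result (cf. Theorem~\ref{TH:main}) is that, for endpoints in a compact set and $0<\tau\le1$,
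\[
0\le V_\tau-V_\infty\le\eta\qquad\text{whenever}\qquad \tau t_f\ge c(\eta).
\]
The time scale cannot be shortened, because $t_m$ has the exact order $1/\tau$ when the endpoints have different energies (cf. Corollary~\ref{CO:time}). The constant $c(\eta)$ is not explicit, but a polynomial rate holds for the imitation of a given impulsive transfer with a small miss at the endpoints (cf. Theorem~\ref{TH:rate}). The open-time value turns out to be symmetric in the endpoints and independent of the engine (cf. Theorem~\ref{TH:open}). As a result, an extremal which passes the test of Ref.~\cite{Chen} is never a global open-time minimizer (cf. Corollary~\ref{CO:never}). Primaries of radius up to a small multiple of $t_f^{-2}$ are allowed in the main result (cf. Theorem~\ref{TH:radius}). For fixed radii and $\tau\to0$ it fails, since a weak engine cannot escape from a collision course.

The closest earlier ideas come from front propagation in incompressible flows. Cardaliaguet, Nolen, and Souganidis~\cite{CNS} and Burago, Ivanov, and Novikov~\cite{BIN} bound travel times by combining conservation of volume with an isoperimetric inequality, see also Ref.~\cite{XY}. There the control acts in all directions, the drift is bounded, and only time is counted. Subsection~\ref{SS:growth} adapts their argument to a singular drift and a control acting on the velocity alone. The new ingredient is an estimate of the fuel with the sharp constant (cf. Proposition~\ref{PR:key}). It shows that, whenever an impulse would improve on the low-thrust value function, the integral of this function over the state space must decrease at a rate proportional to $\tau$. After truncation the integral is bounded, so this can only go on for a time of order $1/\tau$.

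The remaining sections are arranged in the following way. Sect.~\ref{SE:def} formulates the low-thrust and impulsive problems, and Sect.~\ref{SE:prelim} collects preliminary estimates. The main result is proved in Sect.~\ref{SE:fixed}. Then, Sect.~\ref{SE:open} treats the open-time problem and Sect.~\ref{SE:radius} the size of the primaries.

\section{Definitions and notations}\label{SE:def}

We use the rotating frame $OXYZ$ and the usual non-dimensional units. The primaries have masses $\mu_1=1-\mu$ and $\mu_2=\mu$, with $0<\mu<1$, and are located at $\r_1=(-\mu,0,0)$ and $\r_2=(1-\mu,0,0)$. Let $d=3$ in the spatial problem and $d=2$ in the planar one, where third components are dropped, and let $n=2d$. We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the Lebesgue measure of a set $A$, and $[s]_+=\max(s,0)$. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line and never depend on $\tau$ or $t_f$.

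\subsection{Dynamics}

The state $\x=(\r,\v)\in\mathbb{R}^n$ of the spacecraft obeys
\begin{equation}
\Sigma:\qquad \dot\r=\v,\qquad \dot\v=\h(\v)+\g(\r)+\u,
\label{EQ:Sigma}
\end{equation}
where $\u\in\mathbb{R}^d$ is the thrust acceleration, $\h(\v)=(2v_Y,-2v_X,0)$, and $\g=\nabla U$ with
\[
U(\r)=\frac{X^2+Y^2}{2}+\frac{\mu_1}{\|\r-\r_1\|}+\frac{\mu_2}{\|\r-\r_2\|}.
\]
A varying mass is dealt with in Remark~\ref{RE:mass}. Let $\varrho=\min_i\|\r-\r_i\|>0$. The Jacobi energy $E=\|\v\|^2/2-U(\r)$ satisfies $\dot E=\v\cdot\u$. The following assumption is in force throughout the paper.

\begin{assumption}\label{AS:region}
For some $e\in\mathbb{R}$, the set $\Omega$ is a connected component of $\{E<e\}$ whose projection onto the position space, the Hill region, is bounded.
\end{assumption}

\noindent If $e$ lies between the energies of the first two Lagrange points, there is such a component which surrounds both primaries. For the Earth--Moon system these two energies are about $-1.594$ and $-1.586$. The geosynchronous orbit and the lunar orbit of Ref.~\cite{Chen} have energies below $-1.63$ and lie in this component.

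A solution with $\u=0$ is called a coast, and $\Phi_\sigma$ denotes the corresponding local flow. For every constant $\u$ the vector field of $\Sigma$ has zero divergence, so that its flow preserves volume. An {\it invariant domain} is an open subset of $\Omega$ which contains the whole coast through each of its points. Examples are $\Omega$ itself and the {\it bands} $\Omega\cap\{e_-<E<e_+\}$ with $-\infty<e_-<e_+<e$. Every compact subset of $\Omega$ lies in a band.

Two elementary facts will be used. First, the change $(t,\v)\mapsto(-t,-\v)$ preserves $\Omega$ and only alters the sign of $\h$. No argument below depends on that sign, so every statement also holds backward in time. Second, adding a cubic polynomial to $\r(\cdot)$ on an interval of fixed length moves the two end states by any prescribed small amounts. The control then changes by an amount of the same order, uniformly on compact sets of states. We call this a {\it cubic correction}.

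\subsection{$L^1$-minimization problem}

A trajectory is {\it $\tau$-admissible} if it solves $\Sigma$ in $\Omega$ on a compact time interval, with a measurable control such that $\|\u\|\le\tau$. Its cost is $\int\|\u\|dt$. For $\x,\y\in\Omega$, let $V_\tau(\x,\y;t_f)$ be the infimum of the costs of the $\tau$-admissible trajectories from $\x$ to $\y$ with duration $t_f$. The minimum time $t_m$ is the infimum of the $t_f$ for which this value is finite. An impulse is a map $S_{\va}(\r,\v)=(\r,\v+\va)$.

\begin{definition}
A chain is a finite composition of impulses $S_{\va_j}$ and coasts $\Phi_{\sigma_j}$, where the $\sigma_j$ may have either sign. Its duration is $\sum\sigma_j$ and its cost is $\sum\|\va_j\|$. It is feasible from $\x$ in $\Omega'\subseteq\Omega$ if, started at $\x$, its coasts and the segments swept by its impulses lie in $\Omega'$. It is an impulsive transfer if all $\sigma_j\ge0$.
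\end{definition}

\noindent For $t\in\mathbb{R}$, let $D_t(\x,\y)$ be the infimum of the costs of the chains of duration $t$ which are feasible in $\Omega$ and take $\x$ to $\y$. For $t>0$, let $V_\infty(\x,\y;t)$ be the same infimum over impulsive transfers. Backward coasts are only a tool. They make it possible to invert chains as well as to compose them, whence
\begin{equation}
D_{t+s}(\x,\z)\le D_t(\x,\y)+D_s(\y,\z),\qquad D_{-t}(\y,\x)=D_t(\x,\y).
\label{EQ:triangle}
\end{equation}

\section{Preliminary estimates}\label{SE:prelim}

\subsection{Impulsive transfers}

\begin{lemma}\label{LE:chart}
Let $K\subset\Omega$ be compact. There exist $\sigma\in(0,1]$ and $\varepsilon_0>0$ such that, for $\vxi=(\va,\vb)$ with $\|\vxi\|\le\varepsilon_0$, the chains
\[
\Theta_{\vxi}=S_{\vb}\circ\Phi_\sigma\circ S_{\va},\qquad \Psi_{\vxi}=\Phi_{-\sigma}\circ\Theta_{\vxi}
\]
are feasible in $\Omega$ from every $\z\in K$. The maps $\vxi\mapsto\Theta_{\vxi}(\z)$ and $\vxi\mapsto\Psi_{\vxi}(\z)$ are diffeomorphisms onto their images, bi-Lipschitz uniformly in $\z\in K$. Moreover, $D_t$ is finite and continuous on $\Omega\times\Omega$, and the continuity is uniform in $t$.
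\end{lemma}
\begin{proof}
Along a short coast, $\partial\r(\sigma)/\partial\v(0)=\sigma I+O(\sigma^2)$. The differential of $\vxi\mapsto\Theta_{\vxi}(\z)$ at $0$ is block triangular, with this matrix and $I$ on the diagonal. The first two assertions thus follow from the inverse function theorem.

Since $\Psi_0(\z)=\z$, we have $D_0(\z,\w)\le C\|\z-\w\|$ locally, and $D_0$ is finite because $\Omega$ is connected. Any duration is obtained by joining short coasts with chains of duration zero, so $D_t$ is finite. Finally, Eq.~(\ref{EQ:triangle}) gives $|D_t(\x,\y)-D_t(\x',\y')|\le D_0(\x,\x')+D_0(\y,\y')$.
\end{proof}

\begin{lemma}\label{LE:lower}
For all $\tau>0$ and $t_f>0$, there holds $D_{t_f}(\x,\y)\le V_\infty(\x,\y;t_f)\le V_\tau(\x,\y;t_f)$.
\end{lemma}
\begin{proof}
The first inequality is immediate. For the second, divide a $\tau$-admissible trajectory into arcs of small duration $\varepsilon$, and let $[0,\varepsilon]$ be the time interval of one of them. The coast with the same initial state misses $\r(\varepsilon)$ by $O(\varepsilon^2)$. As $\partial\r(\varepsilon)/\partial\v(0)=\varepsilon I+O(\varepsilon^2)$, a change $O(\varepsilon)$ of its initial velocity gives a coast $\hat\r$ with the same end positions as $\r$. The difference $\q=\r-\hat\r$ vanishes at both ends and satisfies $\ddot\q=\u+O(\varepsilon)$. Hence
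\[
\dot\q(0)=-\int_0^\varepsilon\Big(1-\frac t\varepsilon\Big)\u\,dt+O(\varepsilon^2),\qquad
\dot\q(\varepsilon)=\int_0^\varepsilon\frac t\varepsilon\,\u\,dt+O(\varepsilon^2).
\]
So the arc can be replaced by a coast and two impulses of total size at most $\int_0^\varepsilon\|\u\|dt+O(\varepsilon^2)$. These lie in $\Omega$ if $\varepsilon$ is small. Summing over the arcs and letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\subsection{Passages near the primaries}

The next lemma is classical, cf. Ref.~\cite{Saari}. A proof is included for completeness.

\begin{lemma}\label{LE:volume}
The volume $|\Omega|$ is finite, and the coast through almost every point of $\Omega$ is defined for all times. Thus, up to null sets, $\Phi_\sigma$ is a volume-preserving bijection of every invariant domain.
\end{lemma}
\begin{proof}
On $\Omega$ we have $\|\v\|\le C\varrho^{-1/2}$, and $\varrho^{-d/2}$ is integrable over the Hill region, so $|\Omega|<\infty$. In a band, the velocities above a given position fill a volume at most $C\varrho^{-(d-2)/2}$. Since $\varrho^{-(d+1)/2}$ is integrable over the Hill region for $d\ge2$, the function $\|\v\|/\varrho$ is integrable over the band. By conservation of volume and Fubini's theorem, $\int\|\v\|\varrho^{-1}dt$ is finite on every bounded part of the interval of existence of almost every coast. Then $\log\varrho$ is bounded there, and no collision occurs. Countably many bands cover $\Omega$.
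\end{proof}

\begin{lemma}\label{LE:virial}
$1)$ Given $e_-\in\mathbb{R}$, every $1$-admissible trajectory of duration $t$ along which $E\ge e_-$ satisfies $\int\|\v\|^2dt\le C(1+t)$.

$2)$ Given a compact set $K_0\subset\Omega$, there exist $s_0\in(0,1]$, a band $\Omega_0$, and a compact set $K_1\subset\Omega$ with the following property. If $\tau\le s_0$, every $\tau$-admissible trajectory which starts in $K_0$ and lasts at most $s_0/\tau$ stays in $\Omega_0$, and spends at least half of each unit time interval in $K_1$.
\end{lemma}
\begin{proof}
Let $\vchi(\r)$ be a smooth compactly supported vector field equal to $\r-\r_i$ near $\r_i$, for $i=1,2$. Then $\vchi\cdot\v$ is bounded on $\Omega$. Near $\r_i$ we have $\mu_i/\varrho\le\|\v\|^2/2+C$ because $E\ge e_-$, and therefore
\[
\frac{d}{dt}(\vchi\cdot\v)=\|\v\|^2-\frac{\mu_i}{\varrho}+O(1)\ge\frac{\|\v\|^2}{2}-C.
\]
Away from the primaries all terms are bounded, so the same lower bound holds. Integration gives $1)$.

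Let $\Omega_0$ be a band containing $K_0$, with bounds $e_\pm$. As long as the trajectory is in $\Omega_0$, part $1)$ shows that its energy has varied by at most $\tau\int\|\v\|dt\le C\tau(1+t)\le2Cs_0$. For small $s_0$ it cannot leave $\Omega_0$. Since $1/\varrho\le C(1+\|\v\|^2)$ on $\Omega_0$, part $1)$ also shows that the time spent in $\{\varrho<\varrho_0\}$ during a unit interval is at most $C\varrho_0$. It suffices to take $K_1=\Omega\cap\{e_-\le E\le e_+,\ \varrho\ge\varrho_0\}$ with $\varrho_0$ small.
\end{proof}

\section{Low-thrust limit for the case of a fixed final time}\label{SE:fixed}

\subsection{Dominated functions}

The following definition, whose name is borrowed from weak KAM theory, retains the only property of value functions that we need.

\begin{definition}\label{DE:dominated}
Let $\Omega'$ be an invariant domain, $M>0$, and $\lambda\in\{0,1\}$. A Borel function $f:\mathbb{R}\times\Omega'\to[0,M]$ is $(\tau,\lambda)$-dominated if every $\tau$-admissible trajectory $\z(\cdot)$ in $\Omega'$ on $[t_1,t_2]$ satisfies
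\[
f(t_2,\z(t_2))\le f(t_1,\z(t_1))+\lambda\int_{t_1}^{t_2}\|\u\|dt.
\]
\end{definition}

\begin{remark}\label{RE:value}
Fix $\x\in\Omega'$. Let $f(t,\z)$ be the smaller of $M$ and the infimum of the costs of the $\tau$-admissible trajectories in $\Omega'$ from $\x$ to $\z$ with duration $t$, and let $f=M$ for $t<0$. By concatenation, $f$ is $(\tau,1)$-dominated. Likewise, the function equal to $0$ on the set reachable at time $t$ and to $1$ elsewhere is $(\tau,0)$-dominated. Both functions are Borel. Indeed, by weak compactness of the controls, the trajectories confined to a compact set, with given upper bounds on duration and cost, produce a compact set of pairs (duration, endpoint). The sets $\{f<s\}$ with $s\le M$ are countable unions of such sets.
\end{remark}

\noindent Given a dominated function, let $N(t)=\int_{\Omega'}f(t,\z)d\z$. Since $f$ does not increase along coasts, Lemma~\ref{LE:volume} implies that $N$ is nonincreasing, with values in $[0,M|\Omega|]$. The next proposition says that the decrease of $N$ controls what an impulse of any size could gain over the engine.

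\begin{proposition}\label{PR:key}
Let $f$ be $(\tau,\lambda)$-dominated, and let $B$ be an open set such that $S_{\theta\va}(B)\subset\Omega'$ for $0\le\theta\le1$. Then, for $t_1<t_2$,
\begin{equation}
\int_{t_1}^{t_2}\!\!\int_B\big[f(t,S_{\va}\z)-f(t,\z)-\lambda\|\va\|\big]_+d\z\,dt
\le\frac{\min(\|\va\|,\operatorname{diam}B)}{\tau}\big(N(t_1)-N(t_2)\big).
\label{EQ:key}
\end{equation}
\end{proposition}
\begin{proof}
Assume $\va\ne0$, and let $\mathcal{L}=\partial_t+\v\cdot\nabla_{\r}+(\h+\g)\cdot\nabla_{\v}$. Let $\varphi$ be a smooth function with values in $[0,1]$ and compact support in $(t_1,t_2)\times\Omega'$. Denote by $\Phi^{\u}$ the flow of a constant control with $\|\u\|\le\tau$. For small $\varepsilon>0$, domination gives
\[
\iint\varphi(t,\z)\,\frac{f(t+\varepsilon,\Phi^{\u}_\varepsilon\z)-f(t,\z)}{\varepsilon}\,d\z\,dt\le\lambda\|\u\|\iint\varphi\,d\z\,dt.
\]
As $\Phi^{\u}$ preserves volume, the difference quotient can be moved onto $\varphi$, and the left side tends to $-\iint f\,(\mathcal{L}+\u\cdot\nabla_{\v})\varphi$. Thus, in the sense of distributions,
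\begin{equation}
\mathcal{L}f+\u\cdot\nabla_{\v}f\le\lambda\|\u\|.
\label{EQ:HJ}
\end{equation}

The choice $\u=0$ shows that $\nu=-\mathcal{L}f$ is a nonnegative measure on $(t_1,t_2)\times\Omega'$. Since $f(t,\z)-f(t+\varepsilon,\Phi_\varepsilon\z)$ is nonnegative and $\varphi\le1$, Lemma~\ref{LE:volume} yields
\[
\int\varphi\,d\nu\le\limsup_{\varepsilon\to0}\frac1\varepsilon\int_{t_1}^{t_2-\varepsilon}\big(N(t)-N(t+\varepsilon)\big)dt\le N(t_1)-N(t_2).
\]
So the total mass of $\nu$ is at most $N(t_1)-N(t_2)$.

The choice $\u=\tau\va/\|\va\|$ in Eq.~(\ref{EQ:HJ}) gives
\[
\va\cdot\nabla_{\v}f-\lambda\|\va\|\le\frac{\|\va\|}{\tau}\,\nu.
\]
Now let $\varphi$ be supported in $(t_1,t_2)\times B$. Test this inequality against $\varphi(t,S_{-\theta\va}\z)$ and integrate over $\theta\in[0,1]$. The result is
\[
\iint\varphi\,\big(f(t,S_{\va}\z)-f(t,\z)-\lambda\|\va\|\big)d\z\,dt
\le\frac1\tau\int\Big(\|\va\|\int_0^1\varphi(t,S_{-\theta\va}\z)d\theta\Big)d\nu.
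\]
The expression in large parentheses is at most the length of the intersection of $B$ with a segment of length $\|\va\|$, hence at most $\min(\|\va\|,\operatorname{diam}B)$. Taking the supremum over $\varphi$ proves Eq.~(\ref{EQ:key}).
\end{proof}

\begin{proposition}\label{PR:pairs}
Let $K\subset\Omega$ be compact and $\eta>0$. There exist $C$ and a compact set $K'$, with $K\subset K'\subset\Omega$, such that the following holds. If $\tau\le1$ and $f$ is $(\tau,1)$-dominated on an invariant domain $\Omega'\supset K'$, with values in $[0,M]$, then
\begin{equation}
\int_{\mathbb{R}}\iint_{K\times K}\big[f(t,\w)-f(t,\z)-D_0(\z,\w)-\eta\big]_+d\z\,d\w\,dt\le\frac{CM}{\tau}.
\label{EQ:pairs}
\end{equation}
\end{proposition}
\begin{proof}
Let $\Gamma$ be a chain of duration zero and cost $\Delta$, whose backward coasts have total length $T$. Assume that it is feasible in $\Omega'$ from every point of an open set $B$. We claim that
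\begin{equation}
\int_{\mathbb{R}}\int_B\big[f(t,\Gamma\z)-f(t,\z)-\Delta\big]_+d\z\,dt\le M|\Omega|\Big(\frac\Delta\tau+T\Big).
\label{EQ:chain}
\end{equation}
Write the expression in brackets as the sum of the increments along the steps of $\Gamma$. Each partial composition is a volume-preserving diffeomorphism of $B$ onto an open set, accompanied by a shift of $t$. The steps can therefore be estimated separately. An impulse $S_{\va}$ contributes at most $M|\Omega|\|\va\|/\tau$ by Proposition~\ref{PR:key}. A forward coast contributes nothing. A backward coast $\Phi_{-\sigma}$ has the nonnegative increment $f(t-\sigma,\Phi_{-\sigma}\z)-f(t,\z)$, whose integral over $\mathbb{R}\times\Omega'$ is $\int_{\mathbb{R}}(N(t-\sigma)-N(t))dt\le\sigma M|\Omega|$. This proves Eq.~(\ref{EQ:chain}).

Given $(\z_0,\w_0)\in K\times K$, choose a chain $\Gamma$ of duration zero from $\z_0$ to $\w_0$, feasible in $\Omega$, with cost less than $D_0(\z_0,\w_0)+\eta/2$. By Lemma~\ref{LE:chart}, the map
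\[
(\z,\vxi)\mapsto(\z,\w)=(\z,\Psi_{\vxi}\Gamma\z)
\]
is a diffeomorphism with bounded Jacobian from a product of small balls around $(\z_0,0)$ onto a neighborhood of $(\z_0,\w_0)$. If the balls are small enough, the chains $\Psi_{\vxi}\Gamma$ started at $\z$ stay in one compact subset of $\Omega$ and cost at most $D_0(\z,\w)+\eta$. Applying Eq.~(\ref{EQ:chain}) to $\Psi_{\vxi}\Gamma$ and integrating in $\vxi$ gives Eq.~(\ref{EQ:pairs}) on this neighborhood. Finitely many such neighborhoods cover $K\times K$. Let $K'$ be the union of $K$ and the corresponding compact sets.
\end{proof}

\subsection{Growth of reachable sets}\label{SS:growth}

Proposition~\ref{PR:pairs} is an integral estimate, whereas the endpoints of a transfer are prescribed. We thus show that a single point spreads to a definite volume at a small cost. The isoperimetric step of Refs.~\cite{CNS,BIN} is replaced by an average over pairs of impulses, in the manner of Coulhon and Saloff-Coste~\cite{CSC}.

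\begin{proposition}\label{PR:growth}
Let $K_0\subset\Omega$ be compact and let $s_0$ be as in Lemma~\ref{LE:virial}. For $\x\in K_0$ and $\tau\le s_0$, let $A(t)$ be the set of the endpoints of the $\tau$-admissible trajectories of duration $t$ from $\x$. Then
\[
|A(t)|\ge\kappa(\tau t)^n\qquad\text{for}\quad1\le t\le s_0/\tau,
\]
with $\kappa$ independent of $\x$.
\end{proposition}
\begin{proof}
Put $\alpha(t)=|A(t)|$ and $\gamma_k=\alpha(k)^{1/n}$. Coasting shows that $\alpha$ is nondecreasing. Cubic corrections of a short coast from $\x$ reach a ball of radius $\kappa\tau$, so $\gamma_k\ge\kappa\tau$ for $k\ge1$.

Let $k\ge1$ with $k+2\le s_0/\tau$. Let the points of $A(k)$ coast for a unit time. By Lemmas~\ref{LE:volume} and~\ref{LE:virial},
\begin{equation}
\int_k^{k+1}|A(t)\cap K_1|\,dt\ge\frac{\alpha(k)}2.
\label{EQ:half}
\end{equation}
Apply Lemma~\ref{LE:chart} to a compact neighborhood of $K_1$. The function $f(t,\cdot)=1-\mathbf{1}_{A(t)}$, with $A(t)$ empty for $t<0$, is $(\tau,0)$-dominated on $\Omega$, and $N(t)=|\Omega|-\alpha(t)$. Using Proposition~\ref{PR:key} for the two impulses of $\Theta_{\vxi}$, we obtain for $\|\vxi\|\le\varepsilon_0$
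\begin{equation}
\int_k^{k+1}\big|\{\z\in A(t)\cap K_1:\ \Theta_{\vxi}\z\notin A(t+\sigma)\}\big|\,dt\le\frac{2\|\vxi\|}{\tau}\big(\alpha(k+2)-\alpha(k)\big).
\label{EQ:exit}
\end{equation}

On the other hand, for fixed $t$ and $\z$, the $\vxi$ with $\Theta_{\vxi}\z\in A(t+\sigma)$ fill a volume at most $C\alpha(k+2)$, by the bi-Lipschitz bound. For a suitable constant $C_1$, this is at most half the volume of the ball $\|\vxi\|\le C_1\gamma_{k+2}$. Suppose that $C_1\gamma_{k+2}\le\varepsilon_0$. Averaging Eq.~(\ref{EQ:exit}) over this ball and using Eq.~(\ref{EQ:half}) gives
\[
\tau\gamma_k^n\le8C_1\gamma_{k+2}(\gamma_{k+2}^n-\gamma_k^n)\le8nC_1\gamma_{k+2}^n(\gamma_{k+2}-\gamma_k).
\]
If $\gamma_{k+2}\le2\gamma_k$, it follows that $\gamma_{k+2}-\gamma_k\ge\kappa\tau$. Otherwise the same holds because $\gamma_k\ge\kappa\tau$. Suppose instead that $C_1\gamma_{k+2}>\varepsilon_0$. Then $\gamma_{k+2}\ge(\varepsilon_0/C_1)\tau(k+2)$, since $\tau(k+2)\le1$.

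Hence, for one fixed $\kappa$, we have $\gamma_1\ge\kappa\tau$ and $\gamma_{k+2}\ge\min\{\gamma_k+2\kappa\tau,\ \kappa\tau(k+2)\}$. By induction, $\gamma_k\ge\kappa\tau k$ for odd $k\le s_0/\tau$. The monotonicity of $\alpha$ completes the proof.
\end{proof}

\subsection{Convergence to the impulsive cost}

\begin{theorem}\label{TH:main}
Under Assumption~\ref{AS:region}, let $K_0\subset\Omega$ be compact and $\eta>0$. There exist $c>0$ and a band $\Omega'$ with the following property. For all $\x,\y\in K_0$, $\tau\in(0,1]$, and $t_f\ge c/\tau$, some $\tau$-admissible trajectory in $\Omega'$ joins $\x$ to $\y$ in time exactly $t_f$ with cost at most $D_{t_f}(\x,\y)+\eta$. In particular,
\begin{equation}
V_\infty(\x,\y;t_f)\le V_\tau(\x,\y;t_f)\le V_\infty(\x,\y;t_f)+\eta.
\label{EQ:main}
\end{equation}
\end{theorem}
\begin{proof}
It suffices to obtain the bound with $6\eta$ in place of $\eta$. Choose $s_0$, $\Omega_0$, and $\kappa$ so that Lemma~\ref{LE:virial} and Proposition~\ref{PR:growth} hold in both directions of time, and put $s=\min(\eta,s_0)$. We may assume $\tau\le s$, since replacing $\tau$ by $s\tau$ only multiplies $c$ by $1/s$. Let $t_0=s/\tau$ and $2\alpha_0=\kappa s^n$.

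Choose a compact set $K\subset\Omega$ with $|\Omega\setminus K|\le\alpha_0$. Let $C$ and $K'$ be given by Proposition~\ref{PR:pairs}, let $\Omega'$ be a band containing $\Omega_0\cup K'$, and let
\[
M=\max_{K\times K}D_0+4\eta.
\]
The objects $\alpha_0$, $K$, $C$, $\Omega'$, and $M$ do not depend on $\x$, $\y$, $\tau$, or $t_f$. Let $f$ be the truncated value function from $\x$ in $\Omega'$ (cf. Remark~\ref{RE:value}).

Let $A^+$ be the set reached from $\x$ in time $t_0$, and $A^-$ the set from which $\y$ is reached in time $t_0$. Both have volume at least $2\alpha_0$. The corresponding trajectories lie in $\Omega_0$ and cost at most $\tau t_0\le\eta$. For $t\in[t_0,t_f-t_0]$, Lemma~\ref{LE:volume} shows that
\[
P_t=K\cap\Phi_{t-t_0}(A^+),\qquad Q_t=K\cap\Phi_{t-t_f+t_0}(A^-)
\]
have volume at least $\alpha_0$. Assume now that
\[
\tau t_f>2s+\frac{CM}{\alpha_0^2\eta},
\]
that is, $(t_f-2t_0)\alpha_0^2\eta>CM/\tau$. Then the integrand of Eq.~(\ref{EQ:pairs}) is less than $\eta$ for some $t\in[t_0,t_f-t_0]$, $\z\in P_t$, and $\w\in Q_t$. As $f(t,\z)\le\eta$, we get
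\[
f(t,\w)<D_0(\z,\w)+3\eta<M.
\]
So there is a $\tau$-admissible trajectory in $\Omega'$ from $\x$ to $\w$, with duration $t$ and cost less than $D_0(\z,\w)+3\eta$. Since $\w\in Q_t$, it can be continued to reach $\y$ at time $t_f$ for a further cost at most $\eta$.

It remains to bound $D_0(\z,\w)$. By Lemma~\ref{LE:lower}, $D_t(\x,\z)\le\eta$ and $D_{t_f-t}(\w,\y)\le\eta$. Thus Eq.~(\ref{EQ:triangle}) gives
\[
D_0(\z,\w)\le D_{-t}(\z,\x)+D_{t_f}(\x,\y)+D_{t-t_f}(\y,\w)\le D_{t_f}(\x,\y)+2\eta.
\]
The total cost is at most $D_{t_f}(\x,\y)+6\eta$. Eq.~(\ref{EQ:main}) follows from Lemma~\ref{LE:lower}.
\end{proof}

\begin{corollary}\label{CO:time}
Given a compact set $K_0\subset\Omega$, there exists $C$ such that, for $\x,\y\in K_0$ and $\tau\in(0,1]$,
\[
\frac{|E(\x)-E(\y)|}{C\tau}\le t_m\le\frac C\tau.
\]
If $E(\x)\ne E(\y)$, then $V_\tau-V_\infty\to0$ as $t_f/t_m\to\infty$, uniformly in $\tau\in(0,1]$.
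\end{corollary}
\begin{proof}
The upper bound is contained in Theorem~\ref{TH:main}. A transfer of duration $t$ has a subarc on which $E$ passes from $E(\x)$ to $E(\y)$ while staying between these values. Lemma~\ref{LE:virial} gives $|E(\x)-E(\y)|\le C\tau(1+t)$. For $t$ below a fixed small number the speed is bounded, so $1+t$ can be replaced by $t$ in all cases. The last assertion follows because $\tau t_f\ge\kappa t_f/t_m$.
\end{proof}

\begin{remark}\label{RE:mass}
Theorem~\ref{TH:main} is uniform in $\y$, so it holds for any compact target submanifold of $\Omega$. It also covers the varying mass of Ref.~\cite{Chen}, where $\dot m=-\beta m\|\u\|$ and $m\|\u\|\le\tau_{max}$. As $m\le m_0$, every $\tau$-admissible control with $\tau=\min(1,\tau_{max}/m_0)$ respects this bound. For $\tau t_f\ge c$, the best final mass therefore lies between $m_0\exp(-\beta(V_\infty+\eta))$ and $m_0\exp(-\beta V_\infty)$, provided that the dry mass does not exceed the first number.
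\end{remark}

\begin{remark}
The Newtonian form of $U$ has been used only in Lemmas~\ref{LE:volume} and~\ref{LE:virial}. Both are immediate if $U$ is smooth on $\mathbb{R}^d$ and $\Omega$ is bounded. So Theorem~\ref{TH:main} also holds in every smooth potential well, in any dimension.
\end{remark}

The constant $c$ comes from a compactness argument. A rate is obtained if one impulsive transfer is fixed and a small miss is accepted.

\begin{theorem}\label{TH:rate}
Let $\Gamma$ be an impulsive transfer from $\x$ to $\y$ of cost $\Delta$, feasible in an invariant domain $\Omega'$. There exist $c$ and $C$ such that the following holds for $\tau\in(0,1]$, $t_f\ge c/\tau$, and $\varepsilon=(\tau t_f)^{-1/n}$. Some $\tau$-admissible trajectory in $\Omega'$, of duration at most $t_f$, starts within $\varepsilon$ of $\x$, ends within $C\varepsilon$ of $\y$, and costs at most $\Delta+C\varepsilon$.
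\end{theorem}
\begin{proof}
Let $\sigma$ be the duration of $\Gamma$ and $B$ the open ball of radius $\varepsilon$ around $\x$. If $c$ is large, then $t_f\ge2\sigma$, the chain $\Gamma$ is feasible in $\Omega'$ from $B$, and the successive images of $B$ have diameter at most $C\varepsilon$. Define $f$ as in Remark~\ref{RE:value} with $M=\Delta+1$, but allow any starting point in $B$ and any duration at most $t$. This function is $(\tau,1)$-dominated and vanishes on $[0,\infty)\times B$. Argue as for Eq.~(\ref{EQ:chain}), now using the diameter in Eq.~(\ref{EQ:key}). There are no backward coasts, so
\[
\int_0^{t_f/2}\!\!\int_B\big[f(t+\sigma,\Gamma\z)-\Delta\big]_+d\z\,dt\le\frac{C\varepsilon}{\tau}.
\]
At some $(t,\z)$ the integrand is at most $C\varepsilon^{1-n}/(\tau t_f)=C\varepsilon$. For large $c$ the truncation is inactive there, and the definition of $f$ provides the trajectory.
\end{proof}

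\section{Low-thrust limit for the case of an open final time}\label{SE:open}

Let $W_\tau(\x,\y)=\inf_{t_f>0}V_\tau(\x,\y;t_f)$ for $0<\tau\le\infty$, and let $D=\inf_{t\in\mathbb{R}}D_t$. By Eq.~(\ref{EQ:triangle}), $D$ is symmetric and satisfies the triangle inequality.

\begin{theorem}\label{TH:open}
Under Assumption~\ref{AS:region}, $W_\tau=D$ for every $\tau\in(0,\infty]$. Given a compact set $K_0\subset\Omega$ and $\eta>0$, there exists $c'$ such that, for $\x,\y\in K_0$ and $\tau\in(0,1]$, some $\tau$-admissible trajectory joins $\x$ to $\y$ in time at most $c'/\tau$ with cost at most $D(\x,\y)+\eta$. Moreover,
\begin{equation}
W_\tau(\x,\y)=\max_F\big(F(\y)-F(\x)\big),
\label{EQ:dual}
\end{equation}
where $F$ ranges over the functions on $\Omega$ which are constant along coasts and $1$-Lipschitz in $\v$.
\end{theorem}
\begin{proof}
By Lemma~\ref{LE:chart}, each $\x\in K_0$ is the center of a ball of fixed radius on which $D_0(\x,\cdot)\le\eta$. Choose a compact set $K\subset\Omega$ whose complement in $\Omega$ has a smaller volume than this ball. By Lemma~\ref{LE:volume}, for every $t$ there is a point $\z\in K$ with $D_t(\x,\z)\le\eta$. By compactness and Lemma~\ref{LE:chart}, there exists $T$ such that every $(\z,\y)\in K\times K_0$ satisfies $D_\sigma(\z,\y)\le D(\z,\y)+\eta$ for some $|\sigma|\le T$.

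Take $t=c/\tau+T$, with $c$ from Theorem~\ref{TH:main}, and choose $\z$ and $\sigma$ accordingly. Then $t_f=t+\sigma$ lies in $[c/\tau,(c+2T)/\tau]$, and
\[
D_{t_f}(\x,\y)\le D(\z,\y)+2\eta\le D(\x,\y)+3\eta.
\]
Theorem~\ref{TH:main} gives the second assertion with $4\eta$. Together with Lemma~\ref{LE:lower} and the monotonicity in $\tau$, this proves $W_\tau=D$. Finally, $F(\y)-F(\x)$ is at most the cost of any chain from $\x$ to $\y$, and $F=D(\x,\cdot)$ achieves equality in Eq.~(\ref{EQ:dual}).
\end{proof}

We now compare this result with the local theory. Along a normal extremal with adjoint state $\p=(\p_r,\p_v)$, the control maximizes $\p_v\cdot\u-\|\u\|$ over $\|\u\|\le\tau$. We say that the extremal is bang-bang with regular switchings if the zeros of $\|\p_v\|-1$ on $[0,t_f]$ are simple and interior. Then the extremal issued from $(\x,\p_0)$ is unique for $\p_0$ near $\p(0)$, and its final state is a smooth function of $\p_0$, see Refs.~\cite{CCC,Chen}. Let $\delta(t_f)$ be the Jacobian determinant of this function. The sufficient conditions of those papers require in particular that the final time be nonconjugate, i.e., $\delta(t_f)\ne0$.

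\begin{corollary}\label{CO:never}
A $\tau$-admissible trajectory of positive duration which attains $W_\tau(\x,\y)$ has a normal extremal lift with $\|\p_v\|\le1$ throughout, so that all its thrust is singular. A bang-bang extremal in $\Omega$ with regular switchings and $\delta(t_f)\ne0$ never attains $W_\tau(\x,\y)$. Its cost is beaten by a fixed margin with every thrust bound $\tau'\in(0,1]$, in a time at most $C/\tau'$.
\end{corollary}
\begin{proof}
Since $W_{2\tau}=W_\tau$, a trajectory attaining $W_\tau$ is also optimal for the bound $2\tau$. By the maximum principle~\cite{PMP}, there is a nonzero pair $(\tilde\p,p^0)$, with $p^0\le0$, such that $\u$ maximizes $\tilde\p_v\cdot\u+p^0\|\u\|$ over the ball of radius $2\tau$. The maximum is attained in the interior, so $\|\tilde\p_v\|\le-p^0$. If $p^0=0$, then $\tilde\p_v\equiv0$, and the adjoint equation gives $\tilde\p_r\equiv0$, which is excluded. We may thus take $p^0=-1$, and $\tilde\p$ is also a lift for the bound $\tau$.

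Suppose that the same trajectory has a bang-bang lift $\p$ with regular switchings and $\delta(t_f)\ne0$. It has a burn arc, since otherwise the final state would not depend on $\p_0$. On that arc $\|\p_v\|>1$, hence $\tilde\p(0)\ne\p(0)$. The adjoint equation is linear and the Hamiltonian is affine in $\p$. Therefore $(1-\theta)\p+\theta\tilde\p$ is a lift of the same trajectory for every $\theta\in[0,1]$. The derivative of the final state in the direction $\tilde\p(0)-\p(0)$ then vanishes, which contradicts $\delta(t_f)\ne0$. So the cost of such an extremal exceeds $D(\x,\y)$, and Theorem~\ref{TH:open} gives the last assertion.
\end{proof}

\section{Primaries of positive radius}\label{SE:radius}

The trajectories of Theorem~\ref{TH:main} may pass close to a primary. In this section they are pushed away, one passage at a time.

\begin{lemma}\label{LE:dodge}
Given a compact set $K_0\subset\Omega$ and a band $\Omega'$, there exist $R_0>0$ and $C$ such that the following holds for $0<R\le R_0$. Every $1$-admissible trajectory in $\Omega'$ with endpoints in $K_0$, duration $t_f$, and control $\u$ can be replaced by a solution of $\Sigma$ in $\Omega\cap\{\varrho>R\}$ with the same endpoints and duration, whose control $\tilde\u$ satisfies
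\[
\|\tilde\u\|_{L^\infty}\le\|\u\|_{L^\infty}+C\sqrt R,\qquad \|\tilde\u\|_{L^1}\le\|\u\|_{L^1}+Ct_f\sqrt R.
\]
\end{lemma}
\begin{proof}
{\it Regularized equations.} Near the primary $\r_i$, let $\q$ be the position in a non-rotating frame centered on it, so that $\varrho=\|\q\|$. Then
\[
\ddot\q=-\mu_i\q/\varrho^3+\vP,\qquad \vP=\vG(t,\q)+\hat\u,
\]
where $\hat\u$ is the rotated control and the tidal field $\vG$ is smooth and periodic in $t$. Let $\mathcal{E}=\|\dot\q\|^2/2-\mu_i/\varrho$ and $\vL=\q\times\dot\q$. The Jacobi energy equals $\mathcal{E}-L_Z$ plus a smooth function of $(t,\q)$, periodic in $t$. Since $\|\vL\|\le C\varrho^{1/2}$ on $\Omega$, the quantity $\mathcal{E}$ is bounded on $\Omega'$ near the primary.

Take a small length $\ell$ and the time $(\ell^3/\mu_i)^{1/2}$ as new units. Then $\mu_i$ becomes $1$, energies are multiplied by $\ell/\mu_i$, and accelerations by $\ell^2/\mu_i$. Given a small absolute constant $\theta$, we fix $\ell$ so that $|\mathcal{E}|$, $\|\vP\|$, and the Lipschitz constant of $\vG$ are at most $\theta$ for $\varrho\le3$, and so that $\varrho>3$ on $K_0$. We also measure $R$ in the new unit, which only affects $C$ and $R_0$.

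Let a prime denote the derivative in the variable $s$ defined by $dt=\varrho\,ds$, and let $\vA=(\|\dot\q\|^2-1/\varrho)\q-(\q\cdot\dot\q)\dot\q$. Differentiation gives the Sperling--Burdet equations~\cite{Burdet}
\begin{equation}
\begin{aligned}
\q''&=2\mathcal{E}\q-\vA+\varrho^2\vP,\qquad \mathcal{E}'=\q'\cdot\vP,\qquad t'=\varrho,\\
\vA'&=2(\q'\cdot\vP)\q-(\q\cdot\vP)\q'-(\q\cdot\q')\vP,
\end{aligned}
\label{EQ:burdet}
\end{equation}
and, for $\varrho\le3$,
\begin{equation}
\begin{aligned}
&\vL'=\varrho\,\q\times\vP,\qquad \varrho''=1+2\mathcal{E}\varrho+\varrho\,\q\cdot\vP\ge\tfrac12,\\
&\|\vL\|^2\le\|\q'\|^2=2\varrho+2\mathcal{E}\varrho^2\le3\varrho.
\end{aligned}
\label{EQ:momentum}
\end{equation}
In this range, for a given function $\hat\u(s)$, the right side of Eq.~(\ref{EQ:burdet}) is Lipschitz in $(\q,\q',\mathcal{E},\vA,t)$ with an absolute constant, even at $\q=0$.

{\it One passage.} Call a maximal interval $[t_1,t_2]$ on which $\varrho\le1$ dangerous if the minimum of $\varrho$, attained at $s=s_*$, is at most $R$. Because $\varrho''\ge1/2$, its length in $s$ is at most $4$, and each visit to $\{\varrho\le3\}$ contains at most one such interval. The speed is at most $2$ for $1\le\varrho\le3$. Hence the windows $[t_1-\frac12,t_2+\frac12]$ lie in $\{\varrho\le2\}$ and are pairwise disjoint.

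Let $\zeta=10\sqrt R$. At $t_1$, add to $\dot\q$ a vector of $\mathbb{R}^d$ of length $\zeta$ orthogonal to $\q$, and continue with the same $\hat\u$ as a function of $s$. Mark the new solution with a tilde. Initially $\|\tilde\vL-\vL\|=\zeta$. As long as $\tilde\varrho>0$, Gronwall's lemma bounds the change of the variables of Eq.~(\ref{EQ:burdet}) by $C_0\zeta$, with $C_0$ absolute. For small $R$, Eq.~(\ref{EQ:momentum}) therefore applies to the new solution too. It bounds $\|\tilde\vL'-\vL'\|$ by an absolute multiple of $\theta\zeta$. If $\theta$ is small, we thus have $\|\tilde\vL-\vL\|\ge\zeta/2$ during the passage.

Suppose that $\tilde\varrho$ reaches $R$ at some first value $s$. Then $\varrho(s)\le R+C_0\zeta$, and by convexity the same bound holds between $s$ and $s_*$. For small $R$, Eq.~(\ref{EQ:momentum}) gives
\[
\|\vL(s)\|\le\sqrt{3R}+4\theta(R+C_0\zeta)^2\le2\sqrt R,\qquad \|\tilde\vL(s)\|\le2\sqrt R.
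\]
This contradicts $\|\tilde\vL-\vL\|\ge5\sqrt R$. So $\tilde\varrho>R$ throughout the passage.

{\it Matching.} Along the new passage the bound on the control is unchanged, and the cost $\int\|\hat\u\|\tilde\varrho\,ds$ changes by $O(\zeta)$. The passage ends at a time $\tilde t_2=t_2+O(\zeta)$, in a state within $O(\zeta)$ of the original state at that time. Cubic corrections of the original trajectory on $[t_1-\frac12,t_1]$ and on $[\tilde t_2,t_2+\frac12]$ produce the initial change of velocity and remove the final discrepancy. They take place in $\{\varrho\ge1/2\}$ and change the control and the cost by $O(\zeta)$. The Jacobi energy changes by $O(\zeta)$ on the whole window, so it stays below $e$ for small $R$, and the new trajectory lies in $\Omega$. Outside the window nothing is altered. There are at most $Ct_f$ windows, which proves the lemma.
\end{proof}

\begin{theorem}\label{TH:radius}
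Under the hypotheses of Theorem~\ref{TH:main}, there exist $c>0$ and $\varepsilon>0$ with the following property. For $\x,\y\in K_0$, $\tau\in(0,1]$, and $t_f\ge c/\tau$, some $\tau$-admissible trajectory joins $\x$ to $\y$ in time $t_f$, costs at most $D_{t_f}(\x,\y)+\eta$, and satisfies $\varrho>\varepsilon/t_f^2$. Hence Eq.~(\ref{EQ:main}) remains true if all transfers have to avoid primaries of radii at most $\varepsilon/t_f^2$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{TH:main} with $\tau/2$ and $\eta/2$, and then Lemma~\ref{LE:dodge} with $R=\varepsilon/t_f^2$. The bound on the control grows by at most $C\sqrt\varepsilon\,\tau/c$ and the cost by at most $C\sqrt\varepsilon$. For small $\varepsilon$ these are at most $\tau/2$ and $\eta/2$. The last assertion holds because the proof of Lemma~\ref{LE:lower} respects open constraints.
\end{proof}

\noindent For $t_f$ of order $1/\tau$, the clearance has order $\tau^2$. This order cannot be improved uniformly in the endpoints.

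\begin{proposition}
If the coast from $\x\in\Omega$ ends in a collision at time $t_c$, then, for small $\tau$, every $\tau$-admissible trajectory from $\x$ of duration at least $t_c+1$ passes within $C\tau^2$ of a primary.
\end{proposition}
\begin{proof}
Use the variables of Lemma~\ref{LE:dodge}. When the coast crosses $\varrho=1$ for the last time, the controlled state is within $O(\tau)$ of it. At the value $s_*$ of the collision, the coast has $\q=0$ and $\vL=0$. Gronwall's lemma with $\hat\u=O(\tau)$ shows that the controlled trajectory has $\varrho=O(\tau)$ and $\vL=O(\tau)$ at $s_*$. By Eq.~(\ref{EQ:momentum}), $\varrho$ is uniformly convex and these bounds persist up to the closest approach. There $\q$ is orthogonal to $\q'$, so $\varrho\le\|\q'\|^2=\|\vL\|^2=O(\tau^2)$.
\end{proof}

\noindent For fixed radii, Theorem~\ref{TH:rate} still applies to any impulsive transfer which lies in an invariant domain avoiding the two bodies.

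\section{Conclusions}

In this paper, conservation of phase volume takes the place of averaging in the study of low-thrust transfers. For point primaries and transfers confined to an energy region with a bounded Hill region, an arbitrarily weak engine comes within any prescribed margin of the optimal impulsive cost in a time of order $1/\tau$. This is also the order of the minimum time between states of different energies. The open-time value does not depend on the engine, and the bang-bang extremals certified by the no-fold conditions never attain it. Three questions are left open: whether $\tau t_m$ has a limit as $\tau\to0$, whether the rate of Theorem~\ref{TH:rate} holds with exact endpoints, and what the low-thrust limit is when the Hill region is unbounded or the radii of the primaries are fixed.

\end{document}
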